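\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}

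\title{Separable Exact Penalty Functions of Minimal Size for Optimization with Decentralized Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization over $X\in\R^{n\times p}$ when $d$ agents hold the summands of both the objective function and the constraint $\sum_i X^\top M_iX=I_p$.
The exact penalty function that Wang, Xiao and Liu use for this problem is not a sum of local terms, which led them to a double tracking method.
We determine the exact cost of restoring separability.
First, we construct a smooth separable exact penalty function with $np+dp(p+1)/2$ variables.
We then prove that no smooth exact separable model has fewer shared variables, and that the minimum for nonsmooth models is $np+(d-1)p(p+1)/2$.
The lower bounds hold for $2n\ge5(p+1)$ and polynomial objectives of sufficiently high degree.
They allow a different function for each agent, hard constraints, degenerate minimizers and any number of private variables, provided that the model is definable in an o-minimal structure.
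Both results extend to general equality constraints.
For the leading generalized eigenvector, the minimal size of a model with quadratic growth is exactly $n-1+\min\{d,n(n+1)/2\}$.
\end{abstract}

\section{Introduction}

Most decentralized algorithms minimize a sum of functions, each of which is known to one agent.
Constraints that all agents know can be added to such a sum through a penalty term.
This breaks down when the constraint is itself assembled from private data.
Wang, Xiao and Liu \cite{WXL} met this difficulty in the following problem with $d\ge2$ agents:
\begin{equation}\label{opt:stiefel}
\min_{X\in\R^{n\times p}}\ f(X):=\sum_{i=1}^d f_i(X)
\qquad\text{s.t.}\qquad \sum_{i=1}^d X^\top M_iX=I_p.
\end{equation}
Only agent $i$ knows $f_i$ and the symmetric matrix $M_i$, and $M:=\sum_iM_i$ is positive definite.

\paragraph{Canonical Correlation Analysis (CCA)}
With $f_i(X)=-\frac12\tr(X^\top\Sigma_iX)$, problem \eqref{opt:stiefel} is a generalized eigenvalue problem.
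CCA with distributed samples is the case in which $\Sigma_i$ is the second-moment matrix of the two views at site $i$ and $M_i$ is its block-diagonal part.
Here the same private samples determine the objective and the feasible set.

\medskip
The authors of \cite{WXL} remove the constraint by the dissolving operator of \cite{XLT}.
The resulting penalty function is smooth and exact, but it is not separable across agents, so standard decentralized methods do not apply to it.
They therefore design an algorithm that tracks both $\nabla f(X)$ and $MX$.
This leaves a prior question unanswered.
\emph{Must an exact penalty function for \eqref{opt:stiefel} lose separability, and if not, how many variables does a separable one need?}

\subsection{Related Works}

Smooth exact penalty functions go back to Fletcher \cite{Fletcher} and to Di Pillo and Grippo \cite{DG}, who treat the multiplier as a minimization variable.
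For orthogonality constraints, Xiao, Liu and Yuan \cite{XLY} use a closed-form multiplier.
Our construction builds on these three works.
When the constraint is a sum of private terms, all of these functions multiply data from different agents.
Srivastava and Cort\'es \cite{SC} keep a nonseparable exact penalty and compute its gradient by a distributed subroutine.
For stochastic CCA, Chapman, Wells and Lawry Aguila \cite{CWL} estimate the products from two independent batches.

The classical way to separate a coupling constraint is to divide its right-hand side among the agents \cite{KL}.
This gives a nonsmooth model, as does its exact penalty version \cite{Konnov}.
We know of no earlier result on whether such models are of minimal size.
Lower bounds for decentralized problems with coupled affine constraints, such as \cite{YNRG}, count oracle calls and communication rounds.

Two other lines of work bound dimensions.
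Mount and Reiter \cite{MR} and Abelson \cite{Abelson} count the real numbers that agents must exchange to certify or compute a function.
We borrow two ideas from that literature: the rank of a mixed derivative, and the exchange of one agent's data between two instances.
Elicitation complexity \cite{LPS,FK} counts the variables needed to obtain a statistic by minimizing an expected loss.
The closest result there is due to Jia \cite{Jia}, who shows that the smooth elicitation complexity of a central moment equals its order.
Our Proposition \ref{prop:ties} exploits a similar growth with the polynomial degree.
In elicitation, however, one loss has to serve all mixtures of the data.
A fixed set of agents can use different functions and reserve variables for each agent, so elicitation lower bounds do not apply to our question.

\subsection{Contributions}

Put $N=np$ and $m=p(p+1)/2$.
The size of a model is the number of variables that the agents share (Definition \ref{def:model}).

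We give an explicit smooth exact penalty function for \eqref{opt:stiefel} that is a sum of local terms and has size $N+dm$.
Thus separability need not be lost.
Our main result, Theorem \ref{thm:main}, shows that this size cannot be reduced by even one variable, and it also settles the nonsmooth case.
For $N\ge5m$ and polynomial objectives whose degree may reach $N+dm$, the minimal sizes are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & shared variables in total & variables across each link of a tree\\
\hline
arbitrary models & $N+(d-1)m$ & $N+m$\\
smooth models & $N+dm$ & $N+2m$\\
\hline
\end{tabular}
\end{center}
The last column refers to models in which $X$ is common to all agents (Corollary \ref{cor:cut}).
The same formulas hold locally for $m$ general equality constraints in $N$ variables, a class that \cite{WXL} names as future work.

For generalized eigenvalue problems the cost eventually stops growing with $d$.
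Among models with quadratic growth, Theorem \ref{thm:gep} gives the minimal size for $p=1$ and every $d$, and for every $p$ when $d\ge n(n+1)/2$.

\subsection{Organization}

Section \ref{sec:pre} defines separable models, and Section \ref{sec:model} constructs them.
Section \ref{sec:lower} proves that the constructions are optimal.
Section \ref{sec:gep} treats generalized eigenvalue problems, and Section \ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

This section fixes the class of problems and the class of models to be compared.

\subsection{Notations}

We write $[d]=\{1,\dots,d\}$ and $\sym(A)=(A+A^\top)/2$.
Every vector space has an inner product and is identified with its dual.
For matrices we use the trace inner product and the Frobenius norm.
The Jacobian of a map $g$ is $\D g$.
For a vector field $\xi$ we write $\xi g=\D g\,\xi$, so that the Lie bracket satisfies
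\begin{equation}\label{eq:bracket}
[\xi,\eta]g=\xi(\eta g)-\eta(\xi g).
\end{equation}
For a tuple $w=(w_1,\dots,w_d)$ we put $\sigma w=w_1+\dots+w_d$.

\subsection{Problem Setting}

Let $\mathcal P_\rho$ be the space of polynomials on $\R^N$ of degree at most $\rho\ge1$.
Let $\mathcal C$ be a finite-dimensional space of polynomial maps $\R^N\to\R^m$, where $m\ge1$, and fix $b\in\R^m$.
Agent $i$ holds $\theta_i=(f_i,c_i)$ in $\cD:=\mathcal P_\rho\times\mathcal C$, and the problem is
\begin{equation}\label{opt:general}
\min_{x\in\R^N}\ \sum_{i=1}^d f_i(x)\qquad\text{s.t.}\qquad\sum_{i=1}^d c_i(x)=b.
\end{equation}

\begin{assumption}\label{asp}
Each $\theta_i$ ranges over an open ball $\Theta_i\subset\cD$.
For every $(f,c)\in\Theta_1+\dots+\Theta_d$, problem \eqref{opt:general} has a unique global minimizer $x=\Gamma(f,c)$, which depends continuously on $(f,c)$ and satisfies the following conditions.
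\begin{enumerate}
\item $\D c(x)$ is onto, and the Hessian of the Lagrangian is positive definite on $\ker\D c(x)$.
\item The map $\mathcal C\ni\delta_c\mapsto\delta_c(x)\in\R^m$ is onto.
\end{enumerate}
\end{assumption}

The second condition says that all $m$ constraints depend on private data.
It always holds for \eqref{opt:stiefel}, because a feasible $X$ has full column rank.
The whole assumption holds for \eqref{opt:stiefel}, for example, near $M=I_n$ and $f(X)=-\ip{X_0,X}$ with $X_0^\top X_0=I_p$.

By the implicit function theorem, $\Gamma$ and the multiplier $\nu$ are smooth.
The linearized optimality conditions show that $\delta=(\delta_f,\delta_c)$ lies in $\ker\D\Gamma$ if and only if $\delta_c(x)=0$ and $\nabla(\delta_f+\nu^\top\delta_c)(x)\perp\ker\D c(x)$.
Hence $\Omega:=(\ker\D\Gamma)^\perp$ has dimension $N$ and consists of the functionals
\begin{equation}\label{eq:omega}
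\delta\mapsto\D(\delta_f+\nu^\top\delta_c)(x)\,a+y^\top\delta_c(x),
\qquad a\in\ker\D c(x),\quad y\in\R^m.
\end{equation}
We denote by $\Omega_c$ the $m$-dimensional subspace on which $a=0$.

\subsection{Definable Functions}

Some regularity is needed to prevent a model from encoding many numbers in one.
We work in an o-minimal structure that contains the exponential function \cite{DM}.
This setting is familiar from Kurdyka--\L{}ojasiewicz theory.
It covers semialgebraic functions and everything built from them by $\exp$, $\log$, composition and partial minimization.
We use the following standard facts.
\begin{enumerate}
\item A set described by a first-order formula in definable sets is definable.
A definable family of nonempty sets has a definable selection.
\item For each finite $s$, a definable map on an open set is $C^s$ and has locally constant rank on a dense open subset.
This rank is at most the dimension of its image.
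\item A definable $C^1$ function on a definable manifold has finitely many critical values.
\end{enumerate}

\subsection{Separable Models}

\begin{definition}\label{def:model}
A separable model consists of definable sets $Z,U_1,\dots,U_d$, a definable map $\gamma$ on $Z$, and definable functions $h_i:Z\times U_i\times\Theta_i\to\R\cup\{+\infty\}$.
Its objective is
\[
F(z,u;\theta)=\sum_{i=1}^d h_i(z,u_i;\theta_i),
\]
and its size is $\dim Z$.
The model is exact if, for every $\theta\in\prod_i\Theta_i$, the minimum of $F(\cdot,\cdot\,;\theta)$ is finite and attained, and every minimizer satisfies $\gamma(z)=\Gamma(\sigma\theta)$.
It is smooth if $Z$ and all $U_i$ are open subsets of Euclidean spaces and every $h_i$ is finite and $C^2$.
\end{definition}

The variable $z$ is shared, while the private variables $u_i$ are not counted.
The function $h_i$ may depend on all the coefficients of $f_i$ and $c_i$.
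Since $Z$ and the balls $\Theta_i$ may be small, the definition includes penalty functions that are only locally exact.

\section{Model Development}\label{sec:model}

We first recall a nonsmooth model and then construct smooth ones.
None of them needs private variables.

\subsection{Allocation of the Constraint}

Following \cite{KL}, let $z=(x,y_1,\dots,y_d)$ with $\sum_iy_i=b$, let $\gamma(z)=x$, and put
\begin{equation}\label{eq:allocation}
h_i(z;\theta_i)=
\begin{cases} f_i(x)&\text{if } c_i(x)=y_i,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}
This model is exact and has size $N+(d-1)m$.

\subsection{A Smooth Separable Penalty Function}

For problem \eqref{opt:stiefel}, agent $i$ can evaluate
\[
C_i(X)=X^\top M_iX-I_p/d,\qquad G_i(X)=\sym\big(X^\top\nabla f_i(X)\big).
\]
We omit the argument $X$ and write $C=\sum_iC_i$ and $G=\sum_iG_i$.
Introduce symmetric $p\times p$ variables $Y_1,\dots,Y_d$ with sum $\Lambda$.
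For $\beta>0$, define
\begin{equation}\label{eq:penalty}
h_i(X,Y)=f_i(X)-\frac12\ip{\Lambda,C_i}+\frac{d}{4\beta}\,\|Y_i-G_i+\beta C_i\|^2.
\end{equation}
The infeasibility $C_i$ and the multiplier estimate $G_i$ enter a single square, so one matrix $Y_i$ serves both.
The next lemma relates this model to
\[
\phi(X)=f(X)-\frac12\ip{G,C}+\frac\beta4\|C\|^2,
\]
which for $M=I_n$ is the penalty function of \cite{XLY}.

\begin{lemma}\label{le:identity}
Let $Y_i(X)=G_i-\beta C_i+\beta C/d$. Then
\[
\sum_{i=1}^d h_i(X,Y)=\phi(X)+\frac{d}{4\beta}\sum_{i=1}^d\|Y_i-Y_i(X)\|^2.
\]
\end{lemma}

\begin{proof}
Put $R_i=Y_i-G_i+\beta C_i$, so that $\Lambda=G-\beta C+\sum_iR_i$.
The left-hand side equals
\[
f-\frac12\ip{G,C}+\frac\beta2\|C\|^2-\frac12\sum_i\ip{R_i,C}+\frac d{4\beta}\sum_i\|R_i\|^2.
\]
Expanding the right-hand side with $Y_i-Y_i(X)=R_i-\beta C/d$ gives the same expression.
\end{proof}

\begin{proposition}\label{prop:stiefel}
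Consider a compact family of instances of \eqref{opt:stiefel} with $f_i\in\mathcal P_\rho$ and $M\succ0$.
Let $\mathcal B$ be a bounded open set that contains $\{X:\|C(X)\|\le1/2\}$ for each of them.
For all sufficiently large $\beta$, the function $F=\sum_ih_i$, restricted to $X\in\mathcal B$, has the following properties throughout the family.
\begin{enumerate}
\item $(X,Y)$ is a global minimizer of $F$ if and only if $X$ is a global minimizer of \eqref{opt:stiefel} and $Y=Y(X)$.
\item In the region $\|C(X)\|\le1/2$, the same equivalence holds for first-order stationary points and for local minimizers.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{le:identity}, it suffices to compare $\phi$ with \eqref{opt:stiefel}.
All implied constants below are uniform over the family and independent of $\beta$.

If $\|C\|\le1/2$, the point $\widehat X=X(I_p+C)^{-1/2}$ is feasible and equals $X-XC/2+O(\|C\|^2)$.
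Thus $f(\widehat X)=f(X)-\ip{G,C}/2+O(\|C\|^2)$, and for large $\beta$,
\begin{equation}\label{eq:dominate}
\phi(X)\ge f(\widehat X)+\|C\|^2.
\end{equation}
On the rest of $\mathcal B$ we have $\phi\ge\beta/16-O(1)$.
Since $\phi=f$ on the feasible set, the first assertion follows.

Next, $\nabla\phi=\nabla f-MXG-\frac12(\D G)^\top[C]+\beta MXC$.
For $\|C\|\le1/2$ this gives
\[
\ip{\nabla\phi,XC}=-\ip{G,C^2}-\tfrac12\ip{C,\D G[XC]}+\beta\tr\big(C(I_p+C)C\big)
\ge\big(\beta/2-O(1)\big)\|C\|^2.
\]
Stationary points in this region are therefore feasible.
At a feasible point, $\nabla\phi=\nabla f-MXG$ vanishes exactly when $X$ is stationary for \eqref{opt:stiefel}.
The assertion on local minimizers now follows from \eqref{eq:dominate}.
\end{proof}

Hence \eqref{eq:penalty} is a smooth exact separable model of size $N+dm$.
The gradient of $h_i$ requires only local data, including one Hessian-vector product of $f_i$.

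\subsection{General Constraints}

The same idea works locally when no closed-form multiplier is available.

\begin{proposition}\label{prop:general}
Suppose Assumption \ref{asp} holds.
If the balls $\Theta_i$ are sufficiently small, problem \eqref{opt:general} has a smooth exact separable model of size $N+dm$.
\end{proposition}

\begin{proof}
Let $\ell_i(x,\nu)=f_i(x)+\nu^\top(c_i(x)-b/d)$ and $\ell=\sum_i\ell_i$.
At the solution for the centers of the balls, put $E=\D c(x)$, $H_0=\nabla_x^2\ell$ and $A=(EE^\top)^{-1}E$.
Take $z=(x,\nu,s_1,\dots,s_d)$ with $\sum_is_i=0$, and define
\[
h_i=\ell_i+\alpha\|R_i\|^2,\qquad R_i=A\nabla_x\ell_i-\beta\big(c_i(x)-b/d\big)-s_i.
\]
For every instance, the solution and its multiplier extend to a point at which all $R_i$ vanish.
This point is stationary for $F$.

Consider the Hessian of $F$ for the central instance.
On the common kernel of the $\D R_i$, the component $\dot x$ determines the others, and $\dot\nu=\beta E\dot x-AH_0\dot x$.
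On this kernel the Hessian of $\ell$ is the form
\[
\dot x^\top H_0\dot x-2(AH_0\dot x)^\top E\dot x+2\beta\|E\dot x\|^2.
\]
A quadratic form that is positive definite on the kernel of a linear map becomes positive definite after adding a large multiple of the squared norm of that map.
We apply this fact first to choose $\beta$ and then to choose $\alpha$, and obtain $\nabla^2F\succ0$.
By continuity there is an open box $Z$ such that, for all nearby instances, $F$ is strongly convex on $Z$ and the stationary point lies in $Z$.
\end{proof}

\section{Optimality Analysis}\label{sec:lower}

We now fix an arbitrary exact separable model.
To each agent we attach a number $r_i$, which counts the equations that tie the optimal shared variable to the data of that agent alone.
Equations belonging to different agents use different shared variables.
If $r_i$ is too small for one agent, Lie brackets will show that the model is very large.

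Throughout this section, \emph{shrinking} means replacing the set $\Theta$ of instances by a smaller product of open balls inside it.
By shrinking finitely many times, we may assume that the definable maps under consideration have constant rank and as many derivatives as we need.
In particular, if a vector with a definable property exists at every point, we may assume that such vectors form a smooth vector field.
Subsections \ref{sub:normal} and \ref{sub:one} use only that $\Gamma$ is smooth and definable.

\subsection{Local Normal Form}\label{sub:normal}

We begin by replacing the model with a regular nonlinear program.

\begin{lemma}\label{le:normal}
After shrinking, there exist a definable manifold $Z_0\subseteq Z$, identified with an open subset of $\R^k$ where $k\le\dim Z$, a definable submersion $z:\Theta\to Z_0$, and definable $C^2$ maps $\tilde h_i(\zeta,\theta_i)\in\R$ and $\varphi_i(\zeta,\theta_i)\in\R^{r_i}$ with the following properties.
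\begin{enumerate}
\item The point $z(\theta)$ is a global minimizer of
\begin{equation}\label{opt:normal}
\min_{\zeta\in Z_0}\ \sum_i\tilde h_i(\zeta,\theta_i)\qquad\text{s.t.}\qquad\varphi_i(\zeta,\theta_i)=0,\quad i\in[d],
\end{equation}
and every global minimizer satisfies $\gamma(\zeta)=\Gamma(\sigma\theta)$.
If the model is smooth, $z(\theta)$ remains a minimizer when the constraints are deleted.
\item Let $J_i$ and $\Phi_i$ be the Jacobians of $\varphi_i$ in $\zeta$ and in $\theta_i$ at $(z(\theta),\theta_i)$.
Then $\Phi_i$ is onto, and
\begin{equation}\label{eq:tangent}
\{(\D z\,w,w_i):w\in\cD^d\}=\ker\,[\,J_i\ \ \Phi_i\,].
\end{equation}
\item The constraint gradients of \eqref{opt:normal} are linearly independent throughout $Z_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Select minimizers $(z(\theta),u(\theta))$ definably.
After shrinking, these maps and the values $v_i(\theta)=h_i(z(\theta),u_i(\theta);\theta_i)$ are smooth, and the maps $z$ and $\theta\mapsto(z(\theta),\theta_i)$ have constant rank.
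Locally their images are manifolds $Z_0$ and $E_i\subset Z_0\times\cD$, and the second map has a smooth right inverse $\tau_i$ on $E_i$.
Write $E_i$ locally as the zero set of a submersion $\varphi_i$.
This gives \eqref{eq:tangent}.

On $E_i$, the infimum of $h_i$ over the private variable is attained at $u_i\circ\tau_i$ and equals $v_i\circ\tau_i$.
Let $\tilde h_i$ be a smooth extension of $v_i\circ\tau_i$.
Every feasible point of \eqref{opt:normal} then gives a point of the model with the same objective value, which proves the first statement.
For a smooth model we instead extend $u_i\circ\tau_i$ to a smooth map $\tilde u_i$ and take $\tilde h_i=h_i(\zeta,\tilde u_i(\zeta,\theta_i);\theta_i)$.
The same comparison then applies to every $\zeta\in Z_0$.

By \eqref{eq:tangent} we have $J_i\D z\,w=-\Phi_iw_i$.
Since $\D z$ and $[\,J_i\ \Phi_i\,]$ are onto, so is $\Phi_i$.
The blocks $w_i$ can be chosen independently, so the matrix obtained by stacking the $J_i$ is onto as well.
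The last property follows after reducing $Z_0$ and $\Theta$.
\end{proof}

Put $\cN_i=\range\Phi_i^\top$, which has dimension $r_i$, and $e_i=\dim(\Omega\cap\cN_i)\le r_i$.
After shrinking, the numbers $e_i$ are constant.
Since $\Gamma(\sigma\theta)$ is constant on the fibers of $z$,
\begin{equation}\label{eq:fiber}
\D z\,w=0\quad\Longrightarrow\quad\D\Gamma\,\sigma w=0.
\end{equation}

\begin{lemma}\label{le:count}
For every $i\in[d]$, we have $k\ge\dim\Omega+\sum_{j=1}^d r_j-e_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:tangent} and \eqref{eq:fiber}, the row space of $\D z$ contains both $\cN_1\times\dots\times\cN_d$ and $\{(\omega,\dots,\omega):\omega\in\Omega\}$.
The intersection of these two subspaces has dimension at most $e_i$.
\end{proof}

Let $\mu_i(\theta)$ be the unique multipliers of \eqref{opt:normal}, and let $\cL_i=\tilde h_i+\mu_i^\top\varphi_i$.
Partial derivatives of $\cL_i$ are taken with $\mu_i$ fixed and are evaluated at the solution.
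Put $H=\sum_i\nabla_\zeta^2\cL_i$ and $B_i=\D_{\theta_i}\nabla_\zeta\cL_i$.
Differentiating $\sum_i\nabla_\zeta\cL_i=0$ yields
\begin{equation}\label{eq:kkt}
H\,\D z\,w+\sum_iB_iw_i+\sum_iJ_i^\top\D\mu_i\,w=0,\qquad w\in\cD^d.
\end{equation}
The matrix $H$ is positive semidefinite on $\bigcap_i\ker J_i$.
For a smooth model, $\mu\equiv0$ and $H\succeq0$.

\subsection{Sensitivity of One Agent}\label{sub:one}

We single out one agent, labelled $1$.
Call a vector or a vector field $\xi$ \emph{admissible} if its first block $\xi_1$ is zero.
Brackets of admissible fields are admissible.
Define
\[
\pi(\theta)=-\nabla_{\theta_1}\cL_1\in\cD,\qquad
\cT=\{\D\pi\,\xi:\xi\text{ is admissible}\}.
\]
For admissible $\xi$ we have
\begin{equation}\label{eq:dpi}
\D\pi\,\xi=-B_1^\top\D z\,\xi-\Phi_1^\top\D\mu_1\,\xi.
\end{equation}
By \eqref{eq:tangent}, the vectors $\D z\,\xi$ fill $\ker J_1$, which has dimension $k-r_1$.
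Therefore
\begin{equation}\label{eq:rank}
\dim\cT\le k.
\end{equation}
The next two lemmas produce elements of $\cT$.
The first shows that $\cT$ contains most of $\Omega$ when $r_1$ is small.

\begin{lemma}\label{le:exchange}
After shrinking, $\dim(\Omega\cap\cT)\ge\dim\Omega-2r_1$ at every point.
\end{lemma}

\begin{proof}
Let $F^*(\theta)$ be the optimal value of \eqref{opt:normal}.
This problem has finitely many critical values.
Hence there is a definable $\epsilon(\theta)>0$ such that none lies strictly between $F^*(\theta)$ and $F^*(\theta)+\epsilon(\theta)$.
Put $g(\theta)=\nabla_\zeta\cL_1$.
After shrinking, $\epsilon$ is continuous and $(z,g)$ has constant rank.
We claim that
\begin{equation}\label{eq:exchange}
\D z\,w=0\ \text{ and }\ \D g\,w=0\quad\Longrightarrow\quad\D\Gamma\,w_1=0.
\end{equation}
Take a curve $\theta(t)$ through $\theta$, with velocity $w$, on which $(z,g)$ is constant.
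Form the mixed instance $\theta'(t)=(\theta_1(t),\theta_2,\dots,\theta_d)$.
The point $z(\theta)$ is feasible and critical for this instance, with multipliers $\mu_1(\theta(t)),\mu_2(\theta),\dots,\mu_d(\theta)$.
Its objective value exceeds $F^*(\theta'(t))$ by an amount that tends to zero with $t$.
By the choice of $\epsilon$, it is a global minimizer for small $t$.
Thus $\Gamma(\sigma\theta'(t))=\gamma(z(\theta))$ is constant, which proves \eqref{eq:exchange}.

Now let $\delta\in\cT^\perp\cap\ker\Phi_1$.
By \eqref{eq:dpi}, $B_1\delta$ is orthogonal to $\ker J_1$.
By \eqref{eq:tangent}, we can choose $w\in\ker\D z$, linearly in $\delta$, with $w_1=\delta$.
Then
\[
\D g\,w=B_1\delta+J_1^\top\D\mu_1\,w\in\range J_1^\top.
\]
So $\D g\,w=0$ imposes at most $r_1$ further linear conditions on $\delta$.
By \eqref{eq:exchange}, the subspace $\cT^\perp\cap\Omega^\perp$ has codimension at most $2r_1$ in $\cT^\perp$.
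This is equivalent to the assertion.
\end{proof}

The second lemma uses the second-order necessary condition.
Let $\cW=\prod_i\ker\Phi_i$.
For a smooth model we may instead take the larger space $\cW=\ker\Phi_1\times\cD^{d-1}$.
In either case,
\[
Q(w,w')=(\D z\,w)^\top H\,(\D z\,w')
\]
is positive semidefinite on $\cW$.

\begin{lemma}\label{le:fields}
Fix $\theta\in\Theta$ and a linear map $L:\cD\to\R^s$, and let $\cR=L\sigma\cW$.
There exist a linear map $y\mapsto w_y$ from $\cR$ to $\cW$ and a symmetric positive semidefinite operator $K$ on $\cR$ such that
\[
L\sigma w_y=y,\qquad y^\top Ky=Q(w_y,w_y).
\]
Moreover, there is an admissible $\xi$ with $\D z\,\xi=\D z\,w_y$, and every such $\xi$ satisfies
\[
\D\pi\,\xi\in L^\top Ky+\cN_1.
\]
\end{lemma}

\begin{proof}
Let $w_y$ minimize $Q(w,w)$ over $w\in\cW$ subject to $L\sigma w=y$.
A minimizer exists because $Q$ is positive semidefinite, and it can be chosen linearly in $y$.
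Define $K$ by $y'^\top Ky=Q(w_y,w_{y'})$.
The optimality condition reads $Q(w_y,w)=\ip{Ky,L\sigma w}$ for all $w\in\cW$.

We have $\D z\,w_y\in\ker J_1$, so the vector $\xi$ exists by \eqref{eq:tangent}.
For $\delta\in\ker\Phi_1$, the vector $w=(\delta,0,\dots,0)$ lies in $\cW$.
Take the inner product of \eqref{eq:kkt} with $\D z\,w_y$.
The multiplier terms vanish, either because $J_i\D z\,w_y=0$ for all $i$ or because $\mu\equiv0$.
Together with \eqref{eq:dpi}, this gives
\[
\ip{\D\pi\,\xi,\delta}=-(\D z\,w_y)^\top B_1\delta=Q(w_y,w)=\ip{Ky,L\delta}.
\]
Hence $\D\pi\,\xi-L^\top Ky\in(\ker\Phi_1)^\perp=\cN_1$.
\end{proof}

\subsection{Number of Equations per Agent}

We return to problem \eqref{opt:general} and combine the two lemmas.

\begin{proposition}\label{prop:ties}
Suppose Assumption \ref{asp} holds and $k<\rho$.
\begin{enumerate}
\item If $N\ge3m$, then $r_i\ge m$ for every $i\in[d]$.
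\item If $N\ge5m$ and the model is smooth, then $r_i\ge\min\{m+e_i,2m\}$ for every $i\in[d]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that the relevant inequality fails for some agent, and label that agent $1$.
Write $x=\Gamma(\sigma\theta)$, and let $\pi^f$ be the restriction of the functional $\pi$ to $\mathcal P_\rho\times\{0\}$.

\paragraph{Step 1: A field that changes $\pi^f$ by a first derivative.}
In both cases $N-2r_1>m$.
By Lemma \ref{le:exchange}, $\cT$ contains an element of $\Omega\setminus\Omega_c$.
In view of \eqref{eq:omega}, there is an admissible field $\eta$ such that
\begin{equation}\label{eq:eta}
\ip{\eta\pi^f,\psi}=\D\psi(x)\,a\quad\text{for all }\psi\in\mathcal P_\rho,
\qquad\text{where } a=a(\theta)\ne0.
\end{equation}

\paragraph{Step 2: A field that moves $x$ and preserves $\pi^f$.}
Let $t=\dim(\Omega_c\cap\cN_1)$.
We apply Lemma \ref{le:fields} with the following choices.

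In the first case, take $\cW=\prod_i\ker\Phi_i$ and $\range L^\top=\Omega_c$.
Since $\sigma\cW\supseteq\ker\Phi_1$, we have $\dim\cR\ge m-t>r_1-t$.

In the second case, take $\cW=\ker\Phi_1\times\cD^{d-1}$ and $\range L^\top=\Omega_c+(\Omega\cap\cN_1)$.
Since $d\ge2$, we have $\sigma\cW=\cD$, and so $\dim\cR=m+e_1-t>r_1-t$.

In both cases the lemma gives admissible vectors $\xi_y$, which we choose linearly in $y\in\cR$, with $\D\pi\,\xi_y\in\Omega_c+\cN_1$.
The quotient $(\Omega_c+\cN_1)/\Omega_c$ has dimension $r_1-t$.
Hence $\D\pi\,\xi_y\in\Omega_c$ for some $y\ne0$.
Since $L\sigma w_y=y\ne0$ and $\range L^\top\subseteq\Omega$, it follows from \eqref{eq:fiber} that $\D\Gamma\,\sigma\xi_y=\D\Gamma\,\sigma w_y\ne0$.
The functionals in $\Omega_c$ vanish on $\mathcal P_\rho\times\{0\}$.
We thus obtain an admissible field $\xi$ with
\begin{equation}\label{eq:xi}
\xi\pi^f=0,\qquad v:=\xi x\ne0.
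\end{equation}

\paragraph{Step 3: Iterated brackets.}
Put $\eta^{(0)}=\eta$ and $\eta^{(j+1)}=[\xi,\eta^{(j)}]$.
These fields are admissible, and \eqref{eq:bracket} and \eqref{eq:xi} give $\eta^{(j+1)}\pi^f=\xi(\eta^{(j)}\pi^f)$.
Differentiating \eqref{eq:eta} repeatedly along $\xi$, we find
\[
\ip{\eta^{(j)}\pi^f,\psi}=\D^{j+1}\psi(x)[a,v,\dots,v]+\text{a linear combination of lower derivatives of $\psi$ at $x$},
\]
where the coefficients do not depend on $\psi$.
Fix $\theta$, and choose a linear form $l$ with $l(a)l(v)\ne0$.
Evaluate the functionals with $j=0,\dots,\rho-1$ on the polynomials $l(\cdot-x),\dots,l(\cdot-x)^\rho$.
The resulting matrix is triangular with nonzero diagonal.
Thus $\dim\cT\ge\rho>k$, which contradicts \eqref{eq:rank}.
\end{proof}

\subsection{Minimal Size}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asp} holds, $d\ge2$ and $\rho\ge N+dm$.
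\begin{enumerate}
\item If $N\ge3m$, every exact separable model of \eqref{opt:general} has size at least $N+(d-1)m$.
\item If $N\ge5m$, every smooth exact separable model of \eqref{opt:general} has size at least $N+dm$.
\end{enumerate}
These bounds hold however small the balls $\Theta_i$ are.
The first is always attained, and the second is attained when the balls are sufficiently small.
In particular, for problem \eqref{opt:stiefel} with $2n\ge5(p+1)$, the model \eqref{eq:allocation} has minimal size among all exact separable models, and \eqref{eq:penalty} has minimal size among the smooth ones.
\end{theorem}

\begin{proof}
The size is at least $k$.
If $k\ge\rho$, both bounds hold, so assume $k<\rho$.
By Proposition \ref{prop:ties}, every $r_j$ is at least $m$.
Lemma \ref{le:count} and $e_1\le r_1$ then give $k\ge N+(d-1)m$.

Suppose that the model is smooth and $N\ge5m$.
If $r_i\ge m+e_i$ for some $i$, Lemma \ref{le:count} with this $i$ gives $k\ge N+dm$.
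Otherwise every $r_j$ is at least $2m$, and $k\ge N+2(d-1)m\ge N+dm$.

The bounds are attained by \eqref{eq:allocation} and by Propositions \ref{prop:stiefel} and \ref{prop:general}.
\end{proof}

\begin{remark}
The degree has to grow with $d$ in Theorem \ref{thm:main}.
Indeed, $h_i=\|z-\theta_i\|^2$ averages all the data and gives a smooth exact model of size $\dim\cD$.
\end{remark}

An agent need not use every shared variable.
The following corollary determines how many variables must cross a link of the network.
Its condition on the degree does not involve $d$.

\begin{corollary}\label{cor:cut}
Suppose Assumption \ref{asp} holds, $N\ge5m$ and $\rho\ge N+2m$.
Consider an exact separable model in which $Z$ is an open box, $z=(x,z')$ and $\gamma(z)=x$.
For every partition of the agents into two nonempty groups, at least $m$ coordinates of $z'$ are used by both groups.
If the model is smooth, at least $2m$ are.
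On a tree, with sufficiently small balls $\Theta_i$, each bound is attained across all links at once.
\end{corollary}

\begin{proof}
In each group, fix the data of all agents but one, and add the fixed data to the data of that agent.
Sum the functions $h_i$ within each group, and treat the coordinates of $z'$ that only one group uses as private.
This is an exact model for two agents, so Theorem \ref{thm:main} gives the lower bounds.

On a tree, a family $s_1,\dots,s_d\in\R^m$ with sum zero can be written uniquely as $s_i=\sum_{e\ni i}\pm s_e$, with one vector $s_e$ for each oriented link $e$.
Apply this to $y_i-b/d$ in \eqref{eq:allocation}.
Then only $x$ and $s_e$ are used on both sides of $e$.
In Proposition \ref{prop:general} the same substitution leaves $x$, $\nu$ and $s_e$.
For \eqref{eq:penalty} it is applied to $Y_i-\Lambda/d$, and $\Lambda$ takes the place of $\nu$.
\end{proof}

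\section{Generalized Eigenvalue Problems}\label{sec:gep}

Theorem \ref{thm:main} does not cover quadratic objectives, and for them the answer is different.
Let $f_i(X)=-\frac12\tr(X^\top\Sigma_iX)$ in \eqref{opt:stiefel}, with $p<n$.
Now $\cD$ is the space of pairs of symmetric matrices, and $\theta_i=(\Sigma_i,M_i)$ ranges over an open ball $\Theta_i$.
We assume that every sum $(\Sigma,M)$ has $M\succ0$ and generalized eigenvalues
\[
\lambda_1\ge\dots\ge\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n>0.
\]
The minimizer $X$ is unique up to an orthogonal factor on the right, so we put $\Gamma(\Sigma,M)=XX^\top$.
As before, $m=p(p+1)/2$.

We say that a model has \emph{quadratic growth} if, for every $\theta$ and every minimizer $(z^*,u^*)$, there is $\kappa>0$ such that
\[
F(z,u;\theta)-F(z^*,u^*;\theta)\ge\kappa\|\gamma(z)-\gamma(z^*)\|^2
\]
for all $u$ and all $z$ near $z^*$.

\subsection{Two Models}

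The first model below is \eqref{eq:allocation} with the orthogonal factor removed.
The second is in the spirit of the Gaussian likelihood formulations in \cite{Campbell,BJ}.

\begin{lemma}\label{le:gep-upper}
There are exact separable models with quadratic growth of sizes $p(n-p)+dm$ and $p(n-p)+n(n+1)/2$.
\end{lemma}

\begin{proof}
Both models have a variable $P=XX^\top$ of rank $p$, which contributes $p(n-p)+m$ dimensions, and $\gamma=P$.
A congruence changes their objectives only by a constant.
To analyze one instance, we may therefore assume $M=I_n$.

Let $\Pi_*$ be the orthogonal projector onto the leading $p$ eigenvectors of a symmetric matrix $A$ with eigenvalues $a_1\ge\dots\ge a_n$.
Every orthogonal projector $\Pi$ of rank $p$ satisfies
\begin{equation}\label{eq:curvature}
\ip{A,\Pi_*-\Pi}\ge(a_p-a_{p+1})\big(p-\ip{\Pi_*,\Pi}\big)=\tfrac12(a_p-a_{p+1})\|\Pi-\Pi_*\|^2,
\end{equation}
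as one sees from the diagonal of $\Pi$ in an eigenbasis of $A$.

The first model adds symmetric matrices $S_i$ with $\range S_i\subseteq\range P$ and $\sum_iS_i=P$.
Put $h_i=-\ip{\Sigma_i,P}$ if $PM_iP=S_i$, and $h_i=+\infty$ otherwise.
The feasible $P$ are the orthogonal projectors of rank $p$, so \eqref{eq:curvature} gives exactness and growth.

The second model adds a matrix $P'=YY^\top$ of rank $n-p$ with $P+P'\succ0$, and uses
\[
h_i=\ip{M_i,P}+\ip{\Sigma_i,P'}-\tfrac1d\log\det(P+P').
\]
Put $\chi(A)=\tr A-\log\det A$.
Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projectors onto the ranges of $X$ and $Y$, and let $\vartheta_j$ be the principal angles between these ranges.
Then
\[
F=\chi(X^\top X)+\chi(Y^\top\Sigma Y)+\log\frac{\det(Y^\top\Sigma Y)}{\det(Y^\top Y)}-\sum_j\log\sin^2\vartheta_j.
\]
By concavity of the logarithm, the third term is at least $\ip{\log\Sigma,\Pi_Y}$.
The last term, with its sign, is at least $\sum_j\cos^2\vartheta_j=\frac12\|I_n-\Pi_Y-\Pi_X\|^2$.
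Applying \eqref{eq:curvature} to $\log\Sigma$, we obtain
\[
F-n-\sum_{j>p}\log\lambda_j\ge\chi(X^\top X)-p
+\frac12\log\frac{\lambda_p}{\lambda_{p+1}}\,\|I_n-\Pi_Y-\Pi_*\|^2+\frac12\|I_n-\Pi_Y-\Pi_X\|^2.
\]
The left-hand side vanishes for suitably normalized eigenvectors.
The function $\chi$ has a unique nondegenerate minimum at the identity, and $\|P-\Pi_X\|=\|X^\top X-I_p\|$.
Exactness and growth follow.
\end{proof}

\subsection{Minimal Size}

\begin{theorem}\label{thm:gep}
The minimal size $k^*$ of an exact separable model with quadratic growth satisfies
\[
\min\Big\{m+d-1,\ \frac{n(n+1)}2\Big\}\le k^*-p(n-p)\le\min\Big\{dm,\ \frac{n(n+1)}2\Big\}.
\]
In particular, $k^*=n-1+\min\{d,n(n+1)/2\}$ for $p=1$, and $k^*=p(n-p)+n(n+1)/2$ whenever $d\ge n(n+1)/2$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{le:gep-upper}.
For the lower bound we use Subsections \ref{sub:normal} and \ref{sub:one}, with $\cW=\prod_i\ker\Phi_i$.
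After shrinking, all eigenvalues are simple.
Let $X$ and $Y$ be smooth matrices of $M$-orthonormal eigenvectors for the first $p$ and the last $n-p$ eigenvalues.
Write $\lambda=\lambda_p$, and let $x$ be the last column of $X$.
For $\delta=(\delta_\Sigma,\delta_M)$ define
\[
L\delta=(\delta_\Sigma-\lambda\delta_M)x.
\]
This map is onto $\R^n$.

When computing at a given point, we apply a fixed congruence so that $M=I_n$ and $\Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2)$ is diagonal there, with blocks of sizes $p$ and $n-p$.
Then $x=(\mathbf e,0)$, where $\mathbf e$ is the last coordinate vector of $\R^p$.
Put $\Delta_1=\Lambda_1-\lambda I\succeq0$ and $\Delta_2=\lambda I-\Lambda_2\succ0$, and note that $\Delta_1\mathbf e=0$.
Linearizing the optimality conditions of \eqref{opt:stiefel} gives
\begin{equation}\label{eq:gep-kernel}
\ker\D\Gamma=\{\delta:(\delta_M)_{11}=0,\ (\delta_\Sigma)_{21}=(\delta_M)_{21}\Lambda_1\},
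\end{equation}
so $\dim\Omega=p(n-p)+m$.
If the data move in a direction whose image under $L$ is $y=(y_1,y_2)$, then differentiating $\Sigma x=\lambda Mx$ gives
\begin{equation}\label{eq:gep-motion}
y_1=-\Delta_1\dot x_1+\dot\lambda\mathbf e,\qquad y_2=\Delta_2\dot x_2.
\end{equation}
We assume $k<\dim\Omega+d-1$ and prove that $k\ge p(n-p)+n(n+1)/2$.

\paragraph{Step 1: Choosing the agent.}
Let $\cK=\ker\D z\cap\ker(L\sigma)$ and $\Omega'=\Omega+\range L^\top$.
By \eqref{eq:fiber}, $\dim\cK^\perp\le k+\dim\Omega'-\dim\Omega$.
Suppose that $\cK$ projects onto none of the $d$ factors $\cD$.
Then, besides all $(\omega,\dots,\omega)$ with $\omega\in\Omega'$, the space $\cK^\perp$ contains a nonzero vector supported in block $i$ for each $i\ge2$.
This gives $\dim\cK^\perp\ge\dim\Omega'+d-1$, contrary to our assumption.

After relabelling and shrinking, $\cK$ therefore projects onto the first factor.
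By \eqref{eq:tangent} we have $r_1=0$, and Lemma \ref{le:exchange} gives $\cT^\perp\subseteq\ker\D\Gamma$.
Apply Lemma \ref{le:fields}, in which now $\cR=\R^n$, and subtract from $w_y$ an element of $\cK$ with the same first block.
We obtain admissible fields $\xi_y$, linear in $y\in\R^n$, such that
\begin{equation}\label{eq:gep-fields}
L\sigma\xi_y=y,\qquad\ip{\xi_y\pi,\delta}=(Ky)^\top(\delta_\Sigma-\lambda\delta_M)x\quad\text{for all }\delta\in\cD.
\end{equation}

The block $K_{22}$ is positive definite.
Indeed, quadratic growth on the feasible manifold of \eqref{opt:normal} implies $Q(w,w)\ge2\kappa\|\D\Gamma\,\sigma w\|^2$ on $\cW$.
If $y=(0,y_2)$ and $y^\top Ky=0$, then $y\in L(\ker\D\Gamma)$, and \eqref{eq:gep-kernel} forces $y_2=0$.

Define
\[
\cE=\{\delta:X^\top\delta_\Sigma X=X^\top\delta_MX=0,\ Y^\top(\delta_\Sigma-\lambda\delta_M)Y=0\}.
\]
The next two steps show that $\cE\cap\cT^\perp=\{0\}$.
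In both, we fix a point and a vector $\delta\in\cE\cap\cT^\perp$ at that point, and we keep $\delta$ constant when differentiating.

\paragraph{Step 2: The off-diagonal block vanishes.}
Put $V=(\delta_M)_{21}$ and $E=\delta_\Sigma-\lambda\delta_M$.
The diagonal blocks of $E$ vanish, and $E_{21}=V\Delta_1$ by \eqref{eq:gep-kernel}.
In particular, $Ex=0$.
By \eqref{eq:gep-motion} and \eqref{eq:gep-fields},
\[
\xi_y\ip{\xi_{y'}\pi,\delta}=(Ky')^\top(E\dot x-\dot\lambda\,\delta_Mx)=y'^\top KSy,
\qquad S=\begin{bmatrix}0&\Delta_1V^\top\Delta_2^{-1}\\-V&0\end{bmatrix}.
\]
Since $[\xi_y,\xi_{y'}]\pi\in\cT$ is orthogonal to $\delta$, the matrix $KS$ is symmetric.
Hence $KS^2=S^\top KS\succeq0$.
Its lower diagonal block is $-K_{22}V\Delta_1V^\top\Delta_2^{-1}$.
Multiplying this block by $K_{22}^{-1}$ and taking the trace gives $\tr(V\Delta_1V^\top\Delta_2^{-1})\le0$, so $V\Delta_1=0$.
The second block column of $KS$ is then zero, and symmetry gives $K_{22}V=0$.
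Thus $V=0$.

\paragraph{Step 3: The remaining block vanishes.}
Let $x'$ be a column of $Y$.
By Step 2, the functional $\delta'\mapsto x'^\top\delta'_Mx$ vanishes on $\cE\cap\cT^\perp$ at every point, so it belongs to $\cT+\cE^\perp$.
After shrinking, there are an admissible field $\eta$ and smooth matrices $A_1,A_2,A_3$ such that, for all $\delta'\in\cD$,
\[
\ip{\eta\pi,\delta'}=x'^\top\delta'_Mx+\ip{A_1,X^\top\delta'_\Sigma X}+\ip{A_2,X^\top\delta'_MX}
+\ip{A_3,Y^\top(\delta'_\Sigma-\lambda\delta'_M)Y}.
\]
At the chosen point, Step 2 gives $\delta_M=\operatorname{diag}(0,T)$ for some $T$, and $\delta_\Sigma=\lambda\delta_M$.
Take $y=(0,y_2)$, so that $\xi_y\lambda=0$ at this point by \eqref{eq:gep-motion}.

Differentiate the last display along $\xi_y$, with $\delta'=\delta$.
The terms with $A_1$ and $A_2$ contribute nothing, because $\delta_\Sigma X=\delta_MX=0$.
The term with $A_3$ contributes nothing, because $\delta_\Sigma-\lambda\delta_M$ and its derivative both vanish.
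Therefore
\[
\xi_y\ip{\eta\pi,\delta}=x'^\top\delta_M\dot x=(x'_2)^\top T\Delta_2^{-1}y_2.
\]
On the other hand, \eqref{eq:gep-fields} gives $\eta\ip{\xi_y\pi,\delta}=0$, because $\delta_\Sigma-\lambda\delta_M=0$ and $\delta_Mx=0$.
The two expressions agree, since $[\xi_y,\eta]\pi\in\cT$.
As $x'$ and $y_2$ are arbitrary, $T=0$ and hence $\delta=0$.

\paragraph{Step 4: Counting dimensions.}
By \eqref{eq:gep-kernel}, $X^\top\delta_MX=0$ on $\cT^\perp$.
So $\delta\mapsto\big(X^\top\delta_\Sigma X,\ Y^\top(\delta_\Sigma-\lambda\delta_M)Y\big)$ is injective on $\cT^\perp$.
With \eqref{eq:rank}, this yields
\[
k\ge\dim\cT\ge n(n+1)-\frac{p(p+1)}2-\frac{(n-p)(n-p+1)}2=p(n-p)+\frac{n(n+1)}2.\qedhere
\]
\end{proof}

\begin{remark}
The lower bound also applies to models with quadratic growth that solve CCA for two views of dimension $n$.
For $0\prec\Sigma_i\prec M_i$, give agent $i$ the second-moment matrix
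$\left[\begin{smallmatrix}M_i&\Sigma_i\\ \Sigma_i&M_i\end{smallmatrix}\right]$.
The solution of CCA then consists of two copies of $X/\sqrt2$, where $X$ solves the eigenvalue problem above.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A decentralized generalized orthogonality constraint admits a smooth exact penalty function that is separable across agents.
For general objectives the price is exactly one symmetric $p\times p$ variable per agent, and giving up smoothness saves exactly one of these variables.
On a tree, a smooth model needs $p(p+1)$ variables across each link in addition to $X$, whatever the values of $n$ and $d$.

The lower bounds concern exact minimization models.
They do not restrict approximate penalties, saddle-point formulations, or algorithms such as that of \cite{WXL}, which do not minimize a separable function.
We have not analyzed or tested particular algorithms on \eqref{eq:penalty}.
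For eigenvalue problems two questions remain open: the exact size when $p\ge2$ and $d$ is small, and whether Theorem \ref{thm:gep} holds without quadratic growth.

\begin{thebibliography}{99}

\bibitem{Abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{Journal of the ACM}, 27, 1980.

\bibitem{BJ} F. R. Bach and M. I. Jordan. A probabilistic interpretation of canonical correlation analysis. Technical Report 688, Department of Statistics, University of California, Berkeley, 2005.

\bibitem{Campbell} N. A. Campbell. Canonical variate analysis: a general model formulation. \emph{Australian Journal of Statistics}, 26, 1984.

\bibitem{CWL} J. Chapman, L. Wells, and A. Lawry Aguila. Unconstrained stochastic CCA: unifying multiview and self-supervised learning. \emph{ICLR}, 2024. arXiv:2310.01012.

\bibitem{DG} G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. \emph{SIAM Journal on Control and Optimization}, 17, 1979.

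\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84, 1996.

\bibitem{Fletcher} R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In \emph{Integer and Nonlinear Programming}. North-Holland, 1970.

\bibitem{FK} R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021.

\bibitem{Jia} J. Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.

\bibitem{Konnov} I. V. Konnov. Exact penalties for decomposable optimization problems. arXiv:2010.00630, 2020.

\bibitem{KL} J. Kornai and T. Lipt\'ak. Two-level planning. \emph{Econometrica}, 33, 1965.

\bibitem{LPS} N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. \emph{ACM Conference on Electronic Commerce}, 2008.

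\bibitem{MR} K. Mount and S. Reiter. The informational size of message spaces. \emph{Journal of Economic Theory}, 8, 1974.

\bibitem{SC} P. Srivastava and J. Cort\'es. Network optimization via smooth exact penalty functions enabled by distributed gradient computation. arXiv:2011.04100, 2020.

\bibitem{WXL} L. Wang, N. Xiao, and X. Liu. A double tracking method for optimization with decentralized generalized orthogonality constraints. arXiv:2409.04998, 2024.

\bibitem{XLT} N. Xiao, X. Liu, and K.-C. Toh. Dissolving constraints for Riemannian optimization. \emph{Mathematics of Operations Research}, 49, 2024.

\bibitem{XLY} N. Xiao, X. Liu, and Y. Yuan. A class of smooth exact penalty function methods for optimization problems with orthogonality constraints. \emph{Optimization Methods and Software}, 37, 2022.

\bibitem{YNRG} D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

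\end{thebibliography}

\end{document}
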